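\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\proj}{\operatorname{proj}}

\begin{document}
\title{A Short Proof of Ultimate Boundedness for Actor-Critic Regulation of Drift-Free Systems on a Compact Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a short proof is given of the theorem of Dani and Bhasin that their adaptive actor-critic controller for drift-free uncertain nonlinear systems has uniformly ultimately bounded errors. The setting is theirs: the state evolves in a compact approximation domain, the network weights are projected, the history stack has full rank, and the normalized critic regressor is bounded and persistently exciting. Projection is understood in the usual sense, as keeping the weights in a compact set. The main observation is that the regressor assumption bounds the control input, whatever the value of the parameter estimate. The parameter error and the state can then be estimated one after the other. No composite or converse Lyapunov function is needed, and the gain condition of the original theorem is removed. A scalar example shows that the restriction to the approximation domain cannot simply be deleted.
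\end{abstract}

\section{Introduction}
Drift-free models $\dot x=g(x,\theta)u$ describe wheeled robots, visual servoing and other kinematic control problems. When $\theta$ is unknown, a reinforcement learning controller has to estimate the input gain while it learns the value function. Dani and Bhasin \cite{DB24} combine an actor-critic structure with concurrent learning (CL) for this purpose. Their main theorem states that the regulation, parameter, actor and critic errors are uniformly ultimately bounded (UUB). In this paper, a simpler proof of that theorem is developed.

Simultaneous tuning of actor and critic neural networks (NNs) is studied in \cite{VL10}. In \cite{B13}, an identifier is added, and a least-squares critic is analyzed through a converse Lyapunov function. A forgetting factor is used in \cite{K15}, and CL \cite{C13} is brought into the actor-critic structure in \cite{K16}. The proof in \cite{DB24} follows the pattern of \cite{B13}. It adds four Lyapunov functions, one of them supplied by a converse theorem, expands the Bellman error into nine terms, and dominates the cross terms using six auxiliary constants and a gain condition. A later version of that work is \cite{DB25}. The equations and the theorem treated here are those of \cite{DB24}, and the analysis in \cite{DB25} is not examined.

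Separate treatments of the weights and the state also have precedents. In \cite{O21}, the decay of the value function is related to the policy error, and a critic is analyzed on its own under an assumed state bound. In \cite{O26}, for a known plant and a different adaptation law, confinement of the weights and Lyapunov decrease are obtained from separate constraints.

The contribution of this paper is a three-step proof, under the standing conditions of \cite{DB24}: a compact state domain, projected weights, a full-rank history stack, and a bounded and persistently exciting (PE) regressor. The parameter estimate is the only signal that these conditions do not confine directly. It is driven by the control, which in turn grows with the estimate. This loop is broken by two facts. The least-squares gain tends to zero under PE, so the critic regressor $w$ is eventually bounded. Because there is no drift, $\hat W_a^Tw=-2\hat u^TR\hat u$, so the control is eventually bounded too. The author has not seen this combination used before. The other ingredients are classical: the formula for the inverse least-squares gain and the properties of projection \cite{IS96}, the CL error estimate \cite{C13}, and completion of the square in the Hamilton-Jacobi-Bellman (HJB) equation.

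\section{System Model and Control Objective}
Sections II and III recall the setting of \cite{DB24}, with the same numbering of assumptions. Norms are Euclidean or induced, $\|v\|_R^2=v^TRv$, and $\lambda=\lambda_{\min}(R)$.

\subsection{System Dynamics}
The plant has state $x\in\mathbb R^n$, input $u\in\mathbb R^m$ and an unknown constant parameter $\theta\in\mathbb R^p$:
\begin{equation}
\dot x=g(x,\theta)u,\qquad \operatorname{vec}(g(x,\theta))=Y(x)\theta. \label{plant}
\end{equation}
For an estimate $\hat\theta$, put $\tilde\theta=\theta-\hat\theta$. The matrix $g(x,\cdot)$ evaluated at $\theta$, $\hat\theta$, $\tilde\theta$ is denoted by $g$, $\hat g$, $\tilde g$. By linearity, $\tilde g=g-\hat g$.

\subsection{Control Objective}
The error $\bar x=x-x_d$ is to be regulated with running cost $r(\bar x,u)=Q(\bar x)+\|u\|_R^2$, where $Q$ is positive definite and $R=R^T>0$. As in \cite[Sec.~III-C]{DB24}, a compact set $\mathcal X$ containing the origin is fixed, and \emph{the solutions considered are those with $\bar x(t)\in\mathcal X$}. This restriction is discussed in Remark~\ref{rem:inv} and Section~\ref{sec:ex}. Solutions are locally absolutely continuous on $[t_0,\infty)$, and differential relations hold almost everywhere.

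\begin{assumption}
The model $g(\cdot,\cdot)$ is continuous. Hence $\|g\|\le\bar g$ and $\|Y\|\le\bar Y$ for $\bar x\in\mathcal X$.
\end{assumption}

An error vector $z$ is UUB if there is $b>0$ such that, for every $a>0$, $\|z(t_0)\|\le a$ implies $\|z(t)\|\le b$ for all $t\ge t_0+\tau(a)$. Here $\tau(a)$ depends on neither $t_0$ nor the solution \cite{Kh02}.

\section{Actor-Critic Controller}
\subsection{Optimal and Approximate Control}
The optimal value function $V^*$ is continuously differentiable and positive definite. With $u^*=-\frac12R^{-1}g^TV_{\bar x}^{*T}$, it satisfies the HJB equation $V^*_{\bar x}gu^*+r(\bar x,u^*)=0$. Since $V^*_{\bar x}g=-2u^{*T}R$, this equation says that $Q=\|u^*\|_R^2$. Consequently, for every $u$,
\begin{equation}
V^*_{\bar x}gu+r(\bar x,u)=\|u-u^*\|_R^2. \label{square}
\end{equation}
On $\mathcal X$, write $V^*=W^T\phi(\bar x)+\epsilon_c(\bar x)$, where $W$ is the ideal weight vector of both NNs. A prime denotes the Jacobian with respect to $\bar x$.

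\begin{assumption}
The weights $W$ are bounded, and so are $\phi$ and $\phi'$ on $\mathcal X$, with $\|\phi'\|\le\bar\phi$.
\end{assumption}
\begin{assumption}
The error $\epsilon_c$ and its derivative are bounded on $\mathcal X$, with $\|\epsilon_c'\|\le\bar\epsilon'$.
\end{assumption}

Let $\hat W_a$, $\hat W_c$ be the actor and critic weights, with errors $\tilde W_a=W-\hat W_a$ and $\tilde W_c=W-\hat W_c$. The applied control, the critic regressor and the Bellman error are
\begin{gather}
\hat u=-\tfrac12R^{-1}\hat g^T\phi'^T\hat W_a, \label{control}\\
w=\phi'\hat g\hat u,\qquad \delta=\hat W_c^Tw+r(\bar x,\hat u). \label{reg}
\end{gather}

\subsection{Parameter Update Law}
All gains below are positive. A history stack holds $M$ states $x_j$, inputs $u_j$ and derivative estimates $\dot{\hat x}_j$. With $\mathcal Y_j=(u_j^T\otimes I)Y(x_j)$, the true derivatives are $\dot x_j=\mathcal Y_j\theta$, and the CL law is
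\begin{equation}
\begin{split}
\dot{\hat\theta}={}&\gamma_\theta Y^T(\hat u\otimes\phi'^T\hat W_c)\\
&+\gamma_\theta k_{cl}\sum_{j=1}^M\mathcal Y_j^T(\dot{\hat x}_j-\mathcal Y_j\hat\theta).
\end{split}\label{cl}
\end{equation}
\begin{assumption}\label{a:cl}
The stack satisfies $\sum_j\mathcal Y_j^T\mathcal Y_j\ge\sigma_1I$ with $\sigma_1>0$, and $\|\dot{\hat x}_j-\dot x_j\|\le\bar e$ for every $j$.
\end{assumption}

In \cite{DB24}, a projection is also suggested to keep $\hat\theta$ away from zero. The proof below covers (\ref{cl}) as written. It equally covers (\ref{cl}) with a standard projection onto a convex set containing $\theta$, bounded or not, because such a projection satisfies $\tilde\theta^T\proj(v)\ge\tilde\theta^Tv$ \cite{IS96}.

\subsection{Critic and Actor Weight Update Laws}
Set $\nu=\sqrt{1+c_1w^T\Gamma w}$, $\xi=w/\nu$ and
\[
h=\frac{\phi'\hat gR^{-1}\hat g^T\phi'^T(\hat W_a-\hat W_c)\,\delta}{\sqrt{1+w^Tw}}.
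\]
The weights evolve according to
\begin{align}
\dot{\hat W}_c&=\proj(-\gamma_c\Gamma\xi\delta/\nu),\label{critic}\\
\dot\Gamma&=-\gamma\Gamma\xi\xi^T\Gamma,\qquad \Gamma(t_0)=c_2I,\label{gain}\\
\dot{\hat W}_a&=\proj\big(-\gamma_ah-\gamma_{a2}(\hat W_a-\hat W_c)\big).\label{actor}
\end{align}
The projection set is left unspecified in \cite{DB24}. It is given its usual meaning here \cite{IS96,B13}: the weights start and remain in a compact convex set $\mathcal W$ containing $W$. Thus there are constants $\rho,\tilde\rho>0$ with
\begin{equation}
\|\hat W_a\|,\|\hat W_c\|\le\rho,\qquad \|\tilde W_a\|,\|\tilde W_c\|\le\tilde\rho. \label{box}
\end{equation}
The original theorem also relies on a priori weight bounds. Its gain condition $\gamma_{a2}>\gamma_c\kappa_4\overline w$ is stated in terms of bounds $\kappa_4$ and $\overline w$ on expressions in $\tilde W_a$ and $\hat W_a-\hat W_c$.

\begin{assumption}\label{a:pe}
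There are positive constants $\bar\xi,\mu_a,T$, common to the solutions considered, such that for all $t\ge t_0$
\[
\|\xi(t)\|\le\bar\xi,\qquad \int_t^{t+T}\xi\xi^T\,ds\ge\mu_aI.
\]
\end{assumption}

\section{Stability Analysis}
Put $L=\bar\phi\bar Y/\sqrt\lambda$, with $\bar\phi,\bar Y>0$. Since $\|g(x,\vartheta)\|\le\|Y\vartheta\|$,
\begin{equation}
\|\phi'g(x,\vartheta)R^{-1/2}\|\le L\|\vartheta\|\quad(\bar x\in\mathcal X,\ \vartheta\in\mathbb R^p). \label{L}
\end{equation}
The ultimate bounds are expressed through $e_H=\bar e\sum_j\|\mathcal Y_j\|$ and
\begin{align*}
b_\theta&=\big(L\rho\sqrt{\rho\bar\xi}+k_{cl}e_H\big)/(k_{cl}\sigma_1),\\
\Delta(s_a,s_\theta)&=\tfrac12\big(\bar g\bar\epsilon'/\sqrt\lambda+L\|\theta\|s_a+L\rho s_\theta\big),\\
\ell(D)&=\max\{V^*(y):y\in\mathcal X,\ Q(y)\le2D^2\},\\
\beta(D)&=\max\{\|y\|:y\in\mathcal X,\ V^*(y)\le\ell(D)\}.
\end{align*}
As $Q$ and $V^*$ are continuous and positive definite on the compact set $\mathcal X$, $\beta(D)\to0$ when $D\to0$.

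\begin{theorem}\label{main}
Let Assumptions 1--5 hold, and consider the solutions of (\ref{plant}), (\ref{control})--(\ref{actor}) with $\bar x(t)\in\mathcal X$ and weights projected onto $\mathcal W$. For all positive gains, the signals $\bar x$, $\tilde\theta$, $\tilde W_a$, $\tilde W_c$ are UUB, with ultimate bounds
\begin{gather*}
\|\tilde W_a\|,\|\tilde W_c\|\le\tilde\rho,\qquad\|\tilde\theta\|\le2b_\theta,\\
\|\bar x\|\le\beta\big(\Delta(\tilde\rho,2b_\theta)\big).
\end{gather*}
\end{theorem}

\begin{proof}
The weight bounds are (\ref{box}). Let $\|\tilde\theta(t_0)\|\le a$.

\emph{Step 1: the control.} Equation (\ref{gain}) states that $\frac{d}{dt}\Gamma^{-1}=\gamma\xi\xi^T$. Hence, by Assumption~\ref{a:pe},
\begin{equation}
\Gamma^{-1}(t)\ge\gamma\mu_a\lfloor(t-t_0)/T\rfloor I. \label{growth}
\end{equation}
Let $t_1=t_0+T\lceil2c_1\bar\xi^2/(\gamma\mu_a)\rceil$. For $t\ge t_1$, (\ref{growth}) gives $c_1\bar\xi^2\Gamma\le\frac12I$, and so
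\[
\|w\|^2=\|\xi\|^2(1+c_1w^T\Gamma w)\le\bar\xi^2+\tfrac12\|w\|^2.
\]
In particular $\|w\|\le2\bar\xi$. By (\ref{control}), $\hat W_a^T\phi'\hat g=-2\hat u^TR$, and therefore
\begin{equation}
\|\hat u\|_R^2=-\tfrac12\hat W_a^Tw\le\rho\bar\xi\qquad(t\ge t_1). \label{ubound}
\end{equation}

\emph{Step 2: the parameter error.} In (\ref{cl}), $\dot{\hat x}_j-\mathcal Y_j\hat\theta=\mathcal Y_j\tilde\theta+(\dot{\hat x}_j-\dot x_j)$. Also $\tilde\theta^TY^T(\hat u\otimes\phi'^T\hat W_c)=\hat W_c^T\phi'\tilde g\hat u$, whose modulus is at most $L\rho\|\tilde\theta\|\|\hat u\|_R$ by (\ref{L}). Taking the inner product of (\ref{cl}) with $-\tilde\theta$ and using Assumption~\ref{a:cl} gives
\begin{equation}
\tfrac{d}{dt}\|\tilde\theta\|\le\gamma_\theta\big(-k_{cl}\sigma_1\|\tilde\theta\|+L\rho\|\hat u\|_R+k_{cl}e_H\big). \label{theta}
\end{equation}
At all times, (\ref{control}) and (\ref{L}) give $\|\hat u\|_R\le\frac12L\rho(\|\theta\|+\|\tilde\theta\|)$. Gr\"onwall's inequality therefore bounds $\|\tilde\theta\|$ on $[t_0,t_1]$, an interval of fixed length, by a constant $B(a)$. For $t\ge t_1$, inserting (\ref{ubound}) into (\ref{theta}) yields
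\begin{equation}
\|\tilde\theta(t)\|\le B(a)e^{-\gamma_\theta k_{cl}\sigma_1(t-t_1)}+b_\theta. \label{decay}
\end{equation}
Thus $\|\tilde\theta\|\le2b_\theta$ from a time $t_2$ on, where $t_2-t_0$ depends only on $a$.

\emph{Step 3: the state.} Subtracting the two control laws gives
\[
\hat u-u^*=\tfrac12R^{-1}\big(g^T\epsilon_c'^T+g^T\phi'^T\tilde W_a+\tilde g^T\phi'^T\hat W_a\big).
\]
By (\ref{square}) and (\ref{L}), it follows that
\begin{equation}
\dot V^*\le-Q+\|\hat u-u^*\|_R^2\le-Q+\Delta(\|\tilde W_a\|,\|\tilde\theta\|)^2. \label{state}
\end{equation}
Let $D=\Delta(\tilde\rho,2b_\theta)>0$ and $t\ge t_2$. Whenever $V^*>\ell(D)$, the definition of $\ell$ gives $Q>2D^2$, and so $\dot V^*\le-D^2$. Hence $V^*\le\ell(D)$, and thus $\|\bar x\|\le\beta(D)$, for all $t\ge t_2+\max_{\mathcal X}V^*/D^2$.
\end{proof}

Theorem~\ref{main} contains \cite[Theorem~1]{DB24}, since it has the same conclusion without the gain condition. The rest of the paper is not needed for its proof.

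\begin{remark}\label{rem:inv}
The proof also gives a condition under which the state stays in $\mathcal X$. Each estimate uses only the past of the solution, so it holds until $\bar x$ first reaches the boundary of $\mathcal X$. Up to that time, $\|\tilde\theta\|\le B(a)+b_\theta$. Suppose that $\Omega=\{y\in\mathcal X:V^*(y)\le c\}$ lies in the interior of $\mathcal X$ for some $c\ge\ell(\Delta(\tilde\rho,B(a)+b_\theta))$. Then (\ref{state}) gives $\dot V^*<0$ whenever $V^*>c$. A solution with $\bar x(t_0)\in\Omega$ and $\|\tilde\theta(t_0)\|\le a$ therefore never leaves $\Omega$. This condition plays the role of the inclusion hypothesis in \cite[Theorem~4.18]{Kh02}, the result invoked at the end of the proof in \cite{DB24}.
\end{remark}

\begin{remark}
The converse Lyapunov function in \cite{DB24} is derived from exponential stability of $\dot y=-\gamma_c\Gamma\xi\xi^Ty$. Under (\ref{gain}), however, (\ref{growth}) gives $\|\Gamma\xi\xi^T\|=O(1/t)$, so nonzero solutions decay no faster than a power of $t$. The proof above avoids this step. If (\ref{gain}) is modified by resetting \cite{B13} or forgetting \cite{K15}, then Step~1 no longer applies. It can be omitted, together with Assumption~\ref{a:pe}, if $\hat\theta$ is projected onto a compact set or if $k_{cl}\sigma_1>\frac12L^2\rho^2$. In either case, (\ref{theta}) and $\|\hat u\|_R\le\frac12L\rho\|\hat\theta\|$ already give an ultimate bound on $\tilde\theta$.
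\end{remark}

\begin{remark}
A probing signal $v$ with $\|v\|_R\le\bar v$ may be added to the plant input, with the update laws unchanged. Steps 1 and 2 are unaffected, and Step 3 holds with $\Delta+\bar v$ in place of $\Delta$.
\end{remark}

\begin{remark}
If $\mathcal W$ is large, the state bound in Theorem~\ref{main} may be no smaller than the radius of $\mathcal X$. The bound in \cite{DB24} has the same limitation. Even when $\epsilon_c\equiv0$, its residual constant $\kappa_1$ is at least $\frac14W^T\phi'gR^{-1}g^T\phi'^TW=Q$ at every state where it applies.
\end{remark}

The same one-signal-at-a-time method shows how the learning laws affect the errors. For this, the projections are taken in the standard metrics \cite{IS96}, so that
\begin{equation}
\begin{split}
\tilde W_c^T\Gamma^{-1}\proj(v)&\ge\tilde W_c^T\Gamma^{-1}v\quad\text{in (\ref{critic})},\\
\tilde W_a^T\proj(v)&\ge\tilde W_a^Tv\quad\text{in (\ref{actor})}.
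\end{split}\label{projineq}
\end{equation}
Write $|f|_\infty=\limsup_{t\to\infty}\|f(t)\|$. Let $\delta_*=W^Tw+r(\bar x,\hat u)$ be the Bellman error of the ideal critic. By (\ref{square}),
\[
\delta_*=\|\hat u-u^*\|_R^2-W^T\phi'\tilde g\hat u-\epsilon_c'g\hat u.
\]

\begin{proposition}
In the setting of Theorem~\ref{main}, let (\ref{projineq}) hold and let $\gamma<2\gamma_c$. Then
\begin{align}
|\tilde W_c|_\infty^2&\le\frac{\gamma_c^2T}{\gamma(2\gamma_c-\gamma)\mu_a}\,|\delta_*|_\infty^2,\label{p1}\\
|\tilde W_a|_\infty&\le|\tilde W_c|_\infty+\frac{\gamma_a}{\gamma_{a2}}\,\bar h,\label{p2}
\end{align}
where $\bar h=\rho L^2(\|\theta\|+b_\theta)^2(3\rho+2\max_{\mathcal X}Q)$. Moreover, $|\bar x|_\infty\le\beta(D)$ for every $D>\Delta(|\tilde W_a|_\infty,b_\theta)$.
\end{proposition}

\begin{proof}
Let $E=\tilde W_c^T\Gamma^{-1}\tilde W_c$ be the usual least-squares energy, and let $s=\xi^T\tilde W_c$. Since $\delta/\nu=\delta_*/\nu-s$ and $\nu\ge1$,
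\[
\dot E\le-(2\gamma_c-\gamma)s^2+2\gamma_c|s||\delta_*|\le\frac{\gamma_c^2\delta_*^2}{2\gamma_c-\gamma}.
\]
Integrating and using (\ref{growth}) gives (\ref{p1}). Next, $\hat W_a-\hat W_c=\tilde W_c-\tilde W_a$, so (\ref{actor}) and (\ref{projineq}) give
\[
\tfrac{d}{dt}\|\tilde W_a\|\le-\gamma_{a2}\|\tilde W_a\|+\gamma_{a2}\|\tilde W_c\|+\gamma_a\|h\|.
\]
The identity in (\ref{ubound}) holds at all times and implies $|\delta|\le\frac32\rho\|w\|+Q$. With (\ref{box}), (\ref{L}) and (\ref{decay}), this gives $|h|_\infty\le\bar h$, and (\ref{p2}) follows. The last claim is Step~3 with the stated $D$.
\end{proof}

These estimates are coupled, because $\delta_*$ contains the policy error, a dependence also noted in \cite{O21}. They do not assert convergence to zero.

\section{A Scalar Example}\label{sec:ex}
This example shows that Assumptions 1--5 and the gain condition of \cite{DB24} do not by themselves keep the state in $\mathcal X$, or even keep it bounded.

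Take $\dot x=\theta u$ with $\theta=1$, $x_d=0$, $Q=x^2$ and $R=1$, so that $V^*=x^2$. On $\mathcal X=[-1,3]$, use $\phi=x$ and $W=2$, the best constant approximation of $V^*_x$. Let $\mathcal W=[1,3]$ and $k_{cl}=1$, and store one exact sample with $\mathcal Y_1=1$. Assumptions 1--4 hold, and
\[
\dot x=-\tfrac12\hat\theta\hat W_a,\qquad
\dot{\hat\theta}=\gamma_\theta\big[1-(1+\tfrac12\hat W_a\hat W_c)\hat\theta\big].
\]
Since $1+\frac12\hat W_a\hat W_c\in[\frac32,\frac{11}2]$, the interval $[\frac16,2]$ is invariant for $\hat\theta$. On that interval, $|w|=\frac12\hat\theta^2\hat W_a\in[\frac1{72},6]$. As $0<\Gamma\le c_2$, Assumption~\ref{a:pe} holds. The constants in the gain condition can be taken as $\kappa_4=\frac14$ and $\overline w=2$, so that condition holds whenever $\gamma_{a2}>\gamma_c/2$. Nevertheless, $\dot x\le-\frac1{12}$ for all time, and $x\to-\infty$ even when all four errors are initially zero. Some restriction, such as $\bar x(t)\in\mathcal X$ or the condition in Remark~\ref{rem:inv}, is therefore a necessary part of the theorem.

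\section{Conclusion}
The ultimate boundedness theorem of \cite{DB24} is proved in three steps, for solutions in the compact approximation domain with projected weights and under the original excitation assumptions. The regressor assumption bounds the control, the CL law then bounds the parameter error, and the HJB equation gives the state estimate. The argument holds for all positive gains and does not require a projection on the parameter estimate.

\end{document}
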